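\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^\top}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Wc}{\widetilde{W}}
\newcommand{\Cwh}{C_{\mathrm{wh}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\colspan}{colspan}
\DeclareMathOperator{\softmax}{softmax}

\title{Cosine Similarity Can Tell Us the Whole Softmax Layer,\\ up to $d(d+3)/2$ Labels}
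\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cosine similarities between the label representations (unembeddings) of a softmax classifier do not determine which rankings of the labels it can predict. However, the same classifier can be written with many different unembeddings. We ask whether there is a rule for choosing among them so that the cosine similarities do determine the rankings. For $k$ labels in dimension $d$, we prove that a continuous rule exists if and only if $k\le K=d(d+3)/2$. Up to this threshold, the cosine similarities can even determine every distribution that the output layer can produce. With one more label, every continuous rule gives identical cosine similarities to two models, one of which can produce logits uncorrelated with all logits of the other. We also show that whitening comes within one label of the threshold: whitened cosine similarities determine the rankings of almost every model if and only if $k\le K-1$. For Gaussian unembeddings, they fail to do so with probability tending to one as soon as $k\ge K+1$.
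\end{abstract}

\section{Introduction}

Imagine that the owner of a language model publishes the cosine similarity of every pair of token representations, and that we want to know which rankings of the tokens the model can predict. \citet{nielsen2026} show that the table is not enough: two softmax classifiers can have the same cosine similarities and different sets of feasible rankings. They also show that the table is not unique, since translating the representations changes the cosine similarities and preserves the probabilities.

The second observation suggests a way around the first. The owner has many equivalent models to choose from, and could agree with us on a rule for choosing one before computing the table. We call such a rule a normalisation. Centering is one example, and \citet{nielsen2026} find that it does not make individual cosine similarities reliable. \textbf{Is there any normalisation after which the cosine similarities determine the feasible rankings?}

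The dependence of cosine similarity on the parametrisation is well documented \citep{steck2024,cain2026}, and several works remove it by a constraint. \citet{bouhsine2026} imposes unit norms during training, \citet{zhao2026} use whitening for dual encoders, and \citet{park2024} compare unembeddings using their inverse covariance, which also amounts to whitening. These works address whether the similarities are well defined. To our knowledge, whether they then retain the model has not been asked.

The closest mathematical results concern scalable frames \citep{kutyniok2013}. \citet{cahill2013} show that the directions of vectors satisfying $\sum_i w_iw_i\T=I$ determine their lengths when the matrices $w_iw_i\T$ are linearly independent, which holds for up to $d(d+1)/2$ generic vectors. This idea already gives a positive answer in a large range. We go past the range where a linear argument can work, find the exact point at which recovery stops, and show that the obstruction applies to all continuous normalisations.

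Writing $K=d(d+3)/2$, we contribute the following:
\begin{itemize}
\item Whitened cosine similarities \textbf{can} determine almost every softmax layer when $k\le K-1$ (Theorem~\ref{thm:white}). When $k\ge K$, there is an open set of models for which they \textbf{cannot} even tell us which labels can be ranked first (Theorem~\ref{thm:swap}).
\item The transition is abrupt for random models. For Gaussian unembeddings and any $k\ge K+1$, whitened cosine similarities \textbf{cannot} determine the feasible rankings, with probability tending to one (Theorem~\ref{thm:gauss}).
\item Some continuous normalisation \textbf{can} handle $K$ labels (Theorem~\ref{thm:encode}), and none can handle more (Theorem~\ref{thm:nogo}).
\end{itemize}

\section{The Softmax Layer and its Normalisations}

Throughout, $d\ge2$, $k\ge d+2$ and
\[
K=\frac{d(d+3)}2,\qquad n=k-d-1 .
\]
An unembedding matrix is a matrix $W\in\R^{k\times d}$ whose rows $w_1,\dots,w_k$ affinely span $\R^d$. It maps an embedding $z\in\R^d$ to the distribution $\softmax(Wz)$. Following \citet{nielsen2026}, the \emph{ranking pattern} $\cR(W)$ is the set of strict rankings of the labels obtained by sorting the entries of $Wz$, as $z$ varies. If no row is zero, the \emph{cosine similarity matrix} $C(W)$ has entries $\cos(w_i,w_j)$. A Gram matrix determines its vectors up to an orthogonal map, so
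\begin{equation}\label{eq:samecos}
C(W')=C(W)\iff W'=\diag(s)\,WO\ \text{ for some } s\in\R_{>0}^k\text{ and orthogonal }O .
\end{equation}

\begin{definition}[Equivalent Models]
We write $W'\sim W$ if $W'=WA+\ones v\T$ for an invertible matrix $A$ and a vector $v$.
\end{definition}

In this case $W'$ with embedding $A^{-1}z$ assigns the same probabilities as $W$ with embedding $z$. Let $\Wc$ be $W$ with its mean row subtracted, and let $L(W)=\colspan(\Wc)\subset\ones^\perp$. This is the set of centered log-probability vectors that the layer can produce. Hence $W\sim W'$ holds exactly when $L(W)=L(W')$, that is, when the two layers can produce the same set of distributions. By \emph{determining the model} we mean determining its equivalence class. This implies determining $\cR(W)$.

\begin{definition}[Normalisation]
A normalisation on a set $\Omega$ of unembedding matrices is a continuous map $N:\Omega\to\R^{k\times d}$ such that $N(W)\sim W$ and $N(W)$ has no zero row. We write $C_N(W)=C(N(W))$.
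\end{definition}

\emph{Whitening} is the normalisation $W\mapsto\Wc(\Wc\T\Wc)^{-1/2}$, defined whenever no row equals the mean row. We denote its cosine similarity matrix by $\Cwh(W)$. The columns of the whitened matrix are an orthonormal basis of $L(W)$, so equivalent models have the same $\Cwh$.

\section{Cosine of Whitened Unembeddings vs the Model}

We first describe which models share their whitened cosine similarities.

\begin{definition}[Admissible Rescaling]
Let $W$ be centered with non-zero rows. We call $s\in\R_{>0}^k$ admissible for $W$ if
\begin{equation}\label{eq:admissible}
\sum_i s_iw_i=0\qquad\text{and}\qquad\sum_i s_i^2\,w_iw_i\T=\sum_i w_iw_i\T .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:twins}
We have $\Cwh(W')=\Cwh(W)$ if and only if $W'\sim\diag(s)\Wc$ for some $s$ admissible for $\Wc$. Different admissible $s$ give inequivalent models.
\end{lemma}
\begin{proof}
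The conditions \eqref{eq:admissible} are unchanged by $W\mapsto WA$, so we may assume that $W$ is whitened. They then say that $\diag(s)W$ is whitened too, and the first claim follows from \eqref{eq:samecos}. The orthogonal projection onto $L(\diag(s)W)$ has diagonal entries $s_i^2\norm{w_i}^2$, so this subspace determines $s$.
\end{proof}

There are $d+d(d+1)/2=K$ equations in \eqref{eq:admissible}, and $s=\ones$ always solves them. We need to know when there is another solution.

\subsection{Whitened Cosine Similarities Determine the Model Below the Threshold}

Let $C=\Cwh(W)$ and write the whitened rows as $r_ju_j$, with $r_j>0$ and unit vectors $u_j$. Evaluating the identity $\sum_j r_j^2u_ju_j\T=I$ at $u_i$ gives
\begin{equation}\label{eq:linear}
\sum_j C_{ij}^2\,r_j^2=1,\qquad 1\le i\le k .
\end{equation}
If the matrix $(C_{ij}^2)$ is invertible, we recover $r$, and $\diag(r)\,C\diag(r)$ is the projection onto $L(W)$. This is the argument of \citet{cahill2013}. Since $(C_{ij}^2)$ is the Gram matrix of the $u_ju_j\T$, it is singular whenever $k>d(d+1)/2$. Beyond that point we must also use the centering equations, which are not linear in the $r_j^2$.

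\begin{theorem}\label{thm:white}
Let $k\le K-1$. For almost every $W$, every $W'$ with $\Cwh(W')=\Cwh(W)$ is equivalent to $W$. If $k\le2d$, this holds for all $W$ such that any $d$ rows of $\Wc$ are linearly independent.
\end{theorem}

The proof is in Appendix~\ref{app:white}. No genericity is asked of the competing model $W'$.

\subsection{Whitened Cosine Similarities do not Determine the Rankings from the Threshold on}

\begin{theorem}\label{thm:swap}
Let $k\ge K$. There is a non-empty open set of matrices $W$ for which label $1$ is never ranked first, although it can be ranked first by some $W'$ with $\Cwh(W')=\Cwh(W)$. If $k>K$, then in addition almost every $W$ shares $\Cwh(W)$ with a $(k-K)$-dimensional family of pairwise inequivalent models.
\end{theorem}
\begin{proof}
Identify pairs consisting of a vector and a symmetric matrix with $\R^K$, and put
\begin{equation}\label{eq:psi}
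\psi(w)=(w,\,2ww\T)\in\R^K .
\end{equation}
The derivative of the left-hand sides of \eqref{eq:admissible} with respect to $s_i$ is $\psi(s_iw_i)/s_i$. Let $a=(d-1)/3$ and consider the $K$ points
\[
-ae_i,\quad -2ae_i\quad(1\le i\le d),\qquad e_i+e_j\quad(1\le i<j\le d).
\]
They sum to zero, and their images under $\psi$ form a basis. Indeed, suppose a polynomial of degree at most two with no constant term vanishes on them. It has three zeros on each axis, so it contains only mixed terms, and these vanish because of the points $e_i+e_j$.

Let $W^*$ have these points as rows, starting with $w_1=-ae_1$ and $w_2=-2ae_1$, followed by $k-K$ zero rows. The vector $s^*=(2,\frac12,1,\dots,1)$ swaps the first two rows, so it solves \eqref{eq:admissible}. The Jacobian in $s_1,\dots,s_K$ is invertible there. By the implicit function theorem, \eqref{eq:admissible} has a solution $s$ near $s^*$ for every centered matrix near $W^*$.

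The origin is interior to the convex hull of the rows of $W^*$, and hence so is $w_1=w_2/2$. Thus label $1$ is never first. After the swap, label $1$ is the unique top label at $z=-e_1$. Both facts survive small perturbations. We can therefore take the open set of all $W$ such that $\Wc$ is near $W^*$ and has pairwise linearly independent rows.

If $k>K$, the first $K$ rows of a centered matrix are unconstrained. By the example above, $\psi(w_1),\dots,\psi(w_K)$ form a basis for almost every choice of them. The admissible $s$ near $\ones$ then form a manifold of dimension $k-K$, and Lemma~\ref{lem:twins} applies.
\end{proof}

The models in the first part of Theorem~\ref{thm:swap} are special, and the families in the second part might be too small to change any ranking. The next result shows that the rankings do change for typical models, even when there is only one free parameter.

\begin{theorem}\label{thm:gauss}
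Let $d\to\infty$, let $k=k(d)\ge K+1$ be arbitrary, and let $W$ have independent standard Gaussian entries. With probability tending to one, there is a $W'$ with distinct rows such that $\Cwh(W')=\Cwh(W)$ and $\cR(W')\ne\cR(W)$.
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. So the probability that $\Cwh(W)$ determines $\cR(W)$ falls from exactly $1$ at $K-1$ labels to $o(1)$ at $K+1$ labels.

\section{Cosine of Normalised Unembeddings vs the Model}

Whitening was not designed to preserve information in angles. \textbf{Can another normalisation handle more labels?} We work on the set $\cU$ of matrices whose first $d+1$ rows are affinely independent. This set is open, has full measure, and is closed under equivalence.

\subsection{One Normalisation Reaches the Threshold}

The idea is to store the missing lengths in the angles between the first $d+1$ unembeddings.

\begin{theorem}\label{thm:encode}
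If $k\le K$, there is a normalisation $N$ on $\cU$ such that, for all $W,W'\in\cU$, we have $C_N(W)=C_N(W')$ if and only if $W\sim W'$.
\end{theorem}
\begin{proof}
For $j>d+1$, write $w_j$ as an affine combination of $w_1,\dots,w_{d+1}$, and let $h_j$ be the coefficient of $w_{d+1}$. The vector $h\in\R^n$ is continuous in $W$ and depends only on its class.

Consider pairs $(G,p)$, where $G$ is a positive definite $d\times d$ matrix with unit diagonal and $p\in\R^d_{>0}$ sums to one. They form a non-empty open subset of an affine space of dimension
\[
\tfrac12d(d-1)+(d-1)=K-d-1\ge n .
\]
Fix a continuous injection $h\mapsto(G,p)$ of $\R^n$ into this set. Let $u_1,\dots,u_d$ be the rows of $G^{1/2}$, and let $t=1/(1+\norm h^2)$. Define $N(W)$ by applying to all rows the invertible affine map with
\[
w_a\mapsto u_a\quad(1\le a\le d),\qquad w_{d+1}\mapsto(1+t)\sum_a p_au_a .
\]
In the basis $u_1,\dots,u_d$, the coordinates of row $j>d+1$ of $N(W)$ sum to $1+th_j\ge\frac12$. So no row is zero, and $N$ is a normalisation that is constant on classes.

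From $C_N(W)$ we read off $G$, and then the coordinates of every row in this basis up to a positive factor. Row $d+1$ gives $p$. The pair $(G,p)$ gives $h$, hence the coordinate sum of every row, hence the missing factors. We have recovered $N(W)$.
\end{proof}

\subsection{No Normalisation Passes the Threshold}

\begin{theorem}\label{thm:nogo}
Let $k\ge K+1$.
\begin{enumerate}
\item[(i)] Every normalisation on a non-empty open set gives the same cosine similarity matrix to two inequivalent models.
\item[(ii)] There is a $W^\circ\in\cU$ such that every normalisation defined near $W^\circ$ gives the same cosine similarity matrix to two models with distinct rows and different ranking patterns.
\item[(iii)] For every normalisation $N$ on $\cU$, there are $W,W'\in\cU$ with $C_N(W)=C_N(W')$ and a non-zero $x\in L(W)$ orthogonal to all of $L(W')$. The model $W$ can put the labels $\{i:x_i>0\}$ strictly above all other labels, and $W'$ cannot.
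\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:nogo}. Part (iii) says that a single extra label forces the largest possible angle between the two spaces of logits. Combining part (ii) with Theorem~\ref{thm:encode} answers our question.

\begin{corollary}
There is a normalisation $N$ on $\cU$ for which $C_N(W)$ determines $\cR(W)$ if and only if $k\le d(d+3)/2$.
\end{corollary}

\section{Discussion and Further Questions}

\paragraph{Language Models are Often Below the Threshold.} For $d=768$ we have $K=296{,}064$, and a vocabulary of $50{,}257$ tokens is below the threshold for every $d\ge316$. Trained weights need not be generic. However, invertibility of the matrix in \eqref{eq:linear} is sufficient for recovery and can be checked from the cosine similarities alone.

\paragraph{What is Being Determined.} Our positive results use the whole matrix with exact entries. They do not give a meaning to a single cosine similarity, and they say nothing about which embeddings occur. We have not studied the effect of rounding the entries.

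\paragraph{The Dimension is Kept Fixed.} The threshold concerns rewriting a model in its own dimension, and it disappears if we may enlarge the model. Map the first $d+1$ rows to $e_1,\dots,e_d,0$ and append a coordinate equal to $1$ to every row. The first $d+1$ rows are now a known basis of $\R^{d+1}$. The cosine similarities then give all directions, and the last coordinate gives all lengths.

\paragraph{Exactly at the Threshold.} For $k=K$, Theorem~\ref{thm:swap} shows that whitening fails for Gaussian unembeddings with positive probability. We do not know whether this probability tends to one. Also, the normalisation of Theorem~\ref{thm:encode} singles out $d+1$ labels. Can a normalisation which treats all labels alike, and is defined wherever whitening is, succeed for almost every model with $K$ labels?

\paragraph{Conclusion.} After a suitable normalisation, the cosine similarities of unembeddings \textbf{can} identify a softmax layer with up to $d(d+3)/2$ labels, and whitening achieves this for almost every layer with fewer labels. Beyond this number they \textbf{cannot} always identify even the feasible rankings, whichever continuous normalisation we use.

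\begin{thebibliography}{99}
\bibitem[Bouhsine(2026)]{bouhsine2026} T.~Bouhsine. In defense of cosine similarity: Normalization eliminates the gauge freedom. arXiv:2602.19393, 2026.
\bibitem[Cahill and Chen(2013)]{cahill2013} J.~Cahill and X.~Chen. A note on scalable frames. arXiv:1301.7292, 2013.
\bibitem[Cain(2026)]{cain2026} J.~Cain. Gauge freedom and metric dependence in neural representation spaces. arXiv:2603.06774, 2026.
\bibitem[Carbery and Wright(2001)]{carbery2001} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters}, 8:233--248, 2001.
\bibitem[Conner and Floyd(1964)]{conner1964} P.~E. Conner and E.~E. Floyd. \emph{Differentiable Periodic Maps}. Springer, 1964.
\bibitem[DeVore et~al.(1989)]{devore1989} R.~DeVore, R.~Howard and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Mathematica}, 63:469--478, 1989.
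\bibitem[Finlayson et~al.(2026)]{finlayson2026} M.~Finlayson, A.~Grivas, X.~Ren and S.~Swayamdipta. Token rankings are unforgeable language model signatures. arXiv:2606.04459, 2026.
\bibitem[Kamiya et~al.(2010)]{kamiya2010} H.~Kamiya, A.~Takemura and H.~Terao. Ranking patterns of unfolding models of codimension one. arXiv:1003.0040, 2010.
\bibitem[Kutyniok et~al.(2013)]{kutyniok2013} G.~Kutyniok, K.~A. Okoudjou, F.~Philipp and E.~K. Tuley. Scalable frames. \emph{Linear Algebra and its Applications}, 438:2225--2238, 2013.
\bibitem[Lueker(1998)]{lueker1998} G.~S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. \emph{Random Structures \& Algorithms}, 12:51--62, 1998.
\bibitem[Nielsen and Grivas(2026)]{nielsen2026} B.~M.~G. Nielsen and A.~Grivas. What cosine similarity of label representations can and cannot tell us. arXiv:2603.29488, 2026.
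\bibitem[Park et~al.(2024)]{park2024} K.~Park, Y.~J. Choe and V.~Veitch. The linear representation hypothesis and the geometry of large language models. In \emph{ICML}, 2024.
\bibitem[Pensia et~al.(2020)]{pensia2020} A.~Pensia, S.~Rajput, A.~Nagle, H.~Vishwakarma and D.~Papailiopoulos. Optimal lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient. In \emph{NeurIPS}, 2020.
\bibitem[Steck et~al.(2024)]{steck2024} H.~Steck, C.~Ekanadham and N.~Kallus. Is cosine-similarity of embeddings really about similarity? In \emph{Companion Proceedings of the ACM Web Conference}, 2024.
\bibitem[Zhao and Li(2026)]{zhao2026} Z.~Zhao and S.~Li. Low-interaction-rank learning: Unifying multiplicative dual-encoder heads. arXiv:2608.11661, 2026.
\end{thebibliography}

\appendix

\section{Proof that Whitened Cosine Similarities Determine the Model}
\label{app:white}

We prove Theorem~\ref{thm:white}. Let $W$ be centered, with any $d$ rows linearly independent. This excludes only a null set, and it is a property of $L=L(W)$: a non-zero vector of $L$ has at most $d-1$ zero entries. By Lemma~\ref{lem:twins}, we must rule out admissible vectors $s\ne\ones$.

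Such an $s$ is not constant, by the second equation in \eqref{eq:admissible}. For non-constant $s\in\R_{>0}^k$, put
\[
q_i=s_i^2-1,\qquad \rho=|\{i:q_i\ne0\}|,\qquad H=\{\ones,s\}^\perp,\qquad Q(x,y)=\sum_iq_ix_iy_i .
\]
Then $\dim H=k-2$. The vector $s$ is admissible exactly when $L\subset H$ and $L$ is isotropic, meaning that $Q$ vanishes on $L\times L$. In that case $\rho>d$, because the outer products of linearly independent vectors are linearly independent.

\paragraph{1. The radical is small.} The radical of $Q$ on $H$ is
\[
Z=\{x\in H:\ \text{there are $\alpha,\beta$ with } q_ix_i=\alpha+\beta s_i\text{ for all }i\}.
\]
We claim that the linear map $x\mapsto(\alpha,\beta)$ on $Z$ has rank at most one. If some $s_i=1$, then $\alpha+\beta=0$ and the claim holds. Otherwise, rank two would put both $(1/q_i)_i$ and $(s_i/q_i)_i$ in $H$, giving the contradiction
\[
0=\sum_i\frac{s_i^2}{q_i}-\sum_i\frac1{q_i}=k .
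\]
Vectors in the kernel of the map vanish on the $\rho$ coordinates where $q_i\ne0$. For admissible $s$, no non-zero vector of $L$ does so. Therefore
\begin{equation}\label{eq:radical}
\dim Z\le k-\rho+1,\qquad j:=\dim(L\cap Z)\le1 .
\end{equation}

\paragraph{2. At most $2d$ labels.} The $Q$-orthogonal complement of $L$ in $H$ has dimension $(k-2)-(d-j)$ and contains $L$. So $k\ge2d+2-j\ge2d+1$. This proves the second statement of the theorem. It also proves the first for $d=2$, where $K-1=2d$.

\paragraph{3. Counting dimensions.} Let $d\ge3$. In an $m$-dimensional space with a symmetric bilinear form $Q$, the isotropic $e$-dimensional subspaces which meet the radical only in $0$ form a set of dimension at most
\begin{equation}\label{eq:isotropic}
e(m-e)-\tfrac12e(e+1).
\end{equation}
Indeed, at a basis $x_1,\dots,x_e$ of such a subspace the functionals $Q(x_a,\cdot)$ are independent. The map sending $e$ vectors to their $Q$-Gram matrix is therefore a submersion there. Its zero set has local dimension $em-\frac12e(e+1)$, and we subtract $e^2$ for the choice of basis.

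The pairs $(s,L)$ with $L$ as above and $s\ne\ones$ admissible form a semialgebraic set. Split it into finitely many pieces according to $j$ and the support of $q$. On each piece, $s$ ranges over a set of dimension at most $\rho$. We bound the dimension of the piece by $\rho$ plus the largest dimension of a fibre over $s$.

If $j=0$, we use \eqref{eq:isotropic} with $m=k-2$ and $e=d$. The piece has dimension at most
\[
k+d(n-1)-\tfrac12d(d+1)=nd+k-K<nd .
\]
If $j=1$, the line $L\cap Z$ ranges over a set of dimension at most $k-\rho$, by \eqref{eq:radical}. Modulo this line, $L$ is isotropic and meets the radical only in $0$. We use \eqref{eq:isotropic} with $m=k-3$ and $e=d-1$. The piece has dimension at most
\[
\rho+(k-\rho)+(d-1)(n-1)-\tfrac12d(d-1)=nd+2-\tfrac12d(d-1)<nd .
\]
The Grassmannian of $d$-dimensional subspaces of $\ones^\perp$ has dimension $nd$. Projection does not increase the dimension of a semialgebraic set, so the subspaces $L$ that occur form a null set. Since $W\mapsto L(W)$ is a submersion, the corresponding matrices also form a null set. \qed

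\section{Proof that Gaussian Models are not Determined Above the Threshold}
\label{app:gauss}

We prove Theorem~\ref{thm:gauss}. Here $d$ is large and all constants are independent of $d$ and $k$. We call a quantity \emph{polynomial} if it is at most $d^{O(1)}$, and \emph{negligible} if it is at most $\exp(-d^{\,\gamma})$ for a constant $\gamma>0$. Matrix norms are operator norms unless marked otherwise. We will find an admissible rescaling of inverse polynomial size, and show that this is too large to preserve the ranking pattern.

We use two published results.
\begin{itemize}
\item \citet{carbery2001}: if $f$ is a non-zero polynomial of degree at most two and $g$ is a non-degenerate Gaussian vector, then $\Pr\bigl(|f(g)|\le t\,(\E f(g)^2)^{1/2}\bigr)=O(\sqrt t)$, with an absolute constant.
\item \citet[Corollary 2.5]{lueker1998}, in the form stated by \citet{pensia2020}: there is a constant $C_0$ such that, given at least $C_0\log(2/\varepsilon)$ independent uniform variables on $[-1,1]$, with probability at least $1-\varepsilon$ every point of $[-\frac12,\frac12]$ is within $\varepsilon$ of a subset sum.
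\end{itemize}
The standard Gaussian law is a mixture with the uniform law on $[-1,1]$ as one component. By a Chernoff bound, the second result therefore holds for $\ell$ independent standard Gaussians with $\varepsilon=e^{-\kappa\ell}$, for a constant $\kappa>0$ and all large $\ell$.

\subsection{Rankings Pin Down Affine Dependencies}

An \emph{affine dependency} of points $g_i$ is a vector $c$ with $\sum_ic_i=0$ and $\sum_ic_ig_i=0$. We write $c(S)=\sum_{i\in S}c_i$. The link between rankings and these subset sums, and the ordering used in Step~1 below, are adapted from \citet{kamiya2010}. \citet{finlayson2026} observe empirically that ranking patterns are very sensitive to changes of the weights. The lemma is the form of this sensitivity that we need.

\begin{lemma}\label{lem:pin}
Let $g_1,\dots,g_{d+2}$ be independent standard Gaussian points in $\R^d$, with unit affine dependency $\hat c$. With probability $1-d^{-\omega(1)}$, the following holds. If $g'_1,\dots,g'_{d+2}\in\R^d$ can produce every ranking that the $g_i$ can, then each unit affine dependency $c'$ of the $g_i'$ is at negligible distance from $\hat c$ or $-\hat c$.
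\end{lemma}
\begin{proof}
Almost surely the dependencies of the $g_i$ form a line, and by rotation invariance this line is uniform in $\ones^\perp$. Using an independent length and sign, choose $c$ on it with law $\mathcal N(0,I-\ones\ones\T/(d+2))$.

\textbf{1. A test for different rankings.} We claim that there are no sets $S_1\subset S_2$ with
\begin{equation}\label{eq:nested}
c(S_1)\,c(S_2)<0,\qquad c'(S_1)>0,\qquad c'(S_2)>0 .
\end{equation}
Suppose there are. Rank $S_1$ first, then $S_2\setminus S_1$, then the remaining labels, and within each part put the labels with $c_i'\ge0$ first. Renumber the labels in this order. Within each part the prefix sums of $c'$ rise and then fall, so they are all non-negative, and some are positive. For any $b\perp\ones$,
\[
b\T x=\sum_{i=1}^{d+1}(x_i-x_{i+1})\,b(\{1,\dots,i\}).
\]
Thus $c'$ has positive inner product with every strictly decreasing $x$, and the $g_i'$ cannot produce this ranking. The prefix sums of $c$ take both signs, so some strictly decreasing $x$ is orthogonal to $c$. Such an $x$ is an affine function of the $g_i$, which therefore can produce the ranking. This contradicts the hypothesis.

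\textbf{2. The random event.} Let $\ell=\lfloor d^{1/10}\rfloor$ and $\tau=\ell^2e^{-\kappa\ell}$. Divide the first $\ell^9$ coordinates into $\ell^6$ blocks, each made of $\ell^2$ groups of size $\ell$. The joint density of these coordinates of $c$ is at most $(1-\ell^9/(d+2))^{-1/2}\le2$ times the standard Gaussian density. Apply Lueker's result to each group, together with Gaussian tail bounds. With probability $1-d^{-\omega(1)}$ we have $\norm c\ge1$ and $\norm c_\infty\le\log d$, and every block $D$ satisfies:
\begin{itemize}
\item $|c(D)|\le\ell^{3/2}\log d$;
\item every point of $[-\ell^2/2,\ell^2/2]$ is within $\tau$ of $c(T)$ for some $T\subset D$.
\end{itemize}

\textbf{3. Building the sets.} Changing the sign of $c'$ if needed, write $c'=\alpha c+h$ with $0\le\alpha\le1$ and $h\perp c,\ones$. It suffices to show that $\theta=\norm h\le9\tau$, so suppose that $\theta>9\tau$. Some block $D$ has
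\[
\sum_{i\in D}|h_i|\le\frac{\sqrt{d+2}}{\ell^6}\,\theta\le\frac\theta{12}.
\]
The point $y^\circ=\frac12\ones+h/(2\theta)$ lies in $[0,1]^{d+2}$ and satisfies $c\T y^\circ=0$ and $h\T y^\circ=\theta/2$. Maximise $h\T y$ over the points of this cube with $c\T y=0$ and $y=y^\circ$ on $D$. A maximising vertex has at most one fractional coordinate outside $D$. Round it in a direction that does not decrease $h\T y$, and let $S_0$ be the set of coordinates outside $D$ that now equal $1$. Then
\[
|c(S_0)|\le\tfrac12|c(D)|+2\norm c_\infty=o(\ell^2),\qquad
h(S_0\cup T)\ge\frac\theta2-\frac{2\theta}{12}=\frac\theta3\quad\text{for all }T\subset D .
\]
Choose $T\subset D$ so that $S=S_0\cup T$ has $c(S)\in[-3\tau,-\tau]$. Let $D_+=\{i\in D:c_i>0\}$. Since $c(D_+)\ge\ell^2/2-\tau$ and $|c(T)|=o(\ell^2)$,
\[
c(D_+\setminus T)-c(T\setminus D_+)=c(D_+)-c(T)>6\tau .
\]
So either adding $D_+\setminus T$ to $S$, or removing $T\setminus D_+$ from $S$, gives a set $S'$ with $c(S')>0$. The sets $S$ and $S'$ are nested, with $c'(S)\ge\theta/3-3\tau>0$ and $c'(S')\ge\theta/3>0$. They satisfy \eqref{eq:nested}, contradicting Step~1.
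\end{proof}

\subsection{An Admissible Rescaling of Inverse Polynomial Size}

Now let $w_i$ denote the rows of the centered Gaussian matrix $\Wc$. Let $B$ be the set of the last $d+1$ labels and let $J=\{1,\dots,K+1\}\cup B$. Let $\Psi$ be the square matrix with columns $\psi(w_1),\dots,\psi(w_K)$, as in \eqref{eq:psi}, and let $M$ be the square matrix with columns $(w_i,1)$ for $i\in B$. On the matrix part of $\R^K$ we use the Frobenius norm.

\begin{lemma}\label{lem:rescale}
With probability $1-o(1)$:
\begin{enumerate}
\item[(a)] $1\le\norm{w_i}\le d$ for all $i\in J$, and $\norm{\Psi^{-1}}$ and $\norm{M^{-1}}$ are polynomial;
\item[(b)] some admissible $s\in[\frac12,2]^k$ has $s_i=1$ for $i>K+1$ and $s_{K+1}=1+\eta$, where $\eta>0$ and $1/\eta$ is polynomial.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The bounds on $\norm{w_i}$ follow from Gaussian concentration, since $|J|=O(d^2)$. The norms of the rows of an inverse matrix are the reciprocals of the distances from each column to the span of the others, so we bound these distances.

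Let $S$ be $\{1,\dots,K\}$ or $B$, and fix $i\in S$. Conditionally on the other rows indexed by $S$, the row $w_i$ has law $\mathcal N(\mu,\sigma^2I)$, where
\[
\mu=-\frac{\sum_{l\in S\setminus\{i\}}w_l}{k-|S|+1},\qquad \sigma^2=\frac{k-|S|}{k-|S|+1}\in[\tfrac12,1].
\]
We may assume that these other rows have norm at most $d$, so $\norm\mu$ is polynomial. Take a unit vector orthogonal to the other columns. Its inner product with column $i$ is $f(w_i)$, where $f(w)=w\T\Lambda w+a\T w+b$ with $\Lambda$ symmetric and $\norm\Lambda_F^2+\norm a^2+b^2\ge1$. We have
\[
\E f(w_i)^2=2\sigma^4\norm\Lambda_F^2+\sigma^2\norm{a+2\Lambda\mu}^2+\bigl(f(\mu)+\sigma^2\operatorname{tr}\Lambda\bigr)^2 .
\]
This bounds $\norm\Lambda_F$, then $\norm a$, then $|b|$ by a polynomial multiple of $(\E f(w_i)^2)^{1/2}$. Hence $\E f(w_i)^2\ge d^{-O(1)}$. The Carbery--Wright inequality with $t=d^{-6}$ shows that the distance is at least $d^{-O(1)}$, except with probability $O(d^{-3})$. A union bound over the $O(d^2)$ columns proves (a).

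(b) Put $s=\ones+(t,\eta,0)$ with $t\in\R^K$ and $0<\eta\le1$. Then \eqref{eq:admissible} becomes $t=F(t)$, where
\[
F(t)=-\Psi^{-1}\Bigl[\eta\,\psi(w_{K+1})+\eta^2\,(0,w_{K+1}w_{K+1}\T)+\sum_{i\le K}t_i^2\,(0,w_iw_i\T)\Bigr].
\]
By (a), there is a polynomial $\Gamma\ge1$, independent of $\eta$, with
\[
\norm{F(t)}\le\Gamma(\eta+\norm t^2),\qquad\norm{F(t)-F(t')}\le\Gamma(\norm t+\norm{t'})\norm{t-t'} .
\]
For $\eta=1/(8\Gamma^2)$, the map $F$ is a contraction of the closed ball of radius $1/(4\Gamma)$ into itself. Its fixed point gives $s$.
\end{proof}

\subsection{The Rescaling Changes the Ranking Pattern}

Affine dependencies and rankings are unaffected by centering. So, with probability $1-o(1)$, Lemma~\ref{lem:rescale} holds and Lemma~\ref{lem:pin} holds for each of the $O(d^2)$ sets $B\cup\{j\}$ with $j\in J\setminus B$. Let $W'=\diag(s)\Wc$, with rows $w_i'$. These rows are almost surely distinct, since no two $w_i$ are parallel. By Lemma~\ref{lem:twins}, $\Cwh(W')=\Cwh(W)$.

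Suppose that $\cR(W')=\cR(W)$. A ranking of a subset of labels produced by $W$ extends to a full ranking by perturbing the embedding, so $W'$ produces it too. For $j\in J\setminus B$, write $w_j=\sum_{i\in B}\lambda_{ji}w_i$ with coefficients summing to one. The vector $\lambda_j=M^{-1}(w_j,1)$ has polynomial norm, and $(\lambda_j,-1)$ is an affine dependency. Since the rows of $W'$ indexed by $J$ have norm at most $2d$, Lemma~\ref{lem:pin} shows that
\begin{equation}\label{eq:close}
\Bigl\lVert w_j'-\sum_{i\in B}\lambda_{ji}w_i'\Bigr\rVert\quad\text{is negligible for all }j\in J\setminus B .
\end{equation}

\paragraph{1. $k\ge K+d+2$.} The rows in $B$ are not rescaled, and $K+1\notin B$. For $j=K+1$, \eqref{eq:close} says that $\eta\norm{w_{K+1}}$ is negligible. This contradicts Lemma~\ref{lem:rescale}.

\paragraph{2. $k\le K+d+1$.} Now $J$ contains every label. Apply \eqref{eq:close} to the affine map sending $w_i$ to $w_i'$ for $i\in B$, and then center both sides. This gives $W'=\Wc A+\Delta$ for a matrix $A$, with $\norm\Delta$ negligible.

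Let $\Sigma=\Wc\T\Wc$. Both $\norm\Sigma\le kd^2$ and $\norm{\Sigma^{-1}}\le\norm{M^{-1}}^2$ are polynomial. With $V=\Wc\Sigma^{-1/2}$ we obtain
\[
\diag(s)V=VA'+\Delta'
\]
for a matrix $A'$, where $\delta=\norm{\Delta'}$ is negligible. Both $V$ and $\diag(s)V$ have orthonormal columns, so $\norm{A'}=\norm{VA'}\le1+\delta$. Let $v$ be row $K+1$ of $V$. Then
\[
(1+\eta)\norm v\le(1+\delta)\norm v+\delta .
\]
As $1/\norm v\le\norm\Sigma^{1/2}$ is polynomial, $\eta$ is negligible. This again contradicts Lemma~\ref{lem:rescale}, and Theorem~\ref{thm:gauss} follows. \qed

\section{Proof that no Normalisation Passes the Threshold}
\label{app:nogo}

We prove Theorem~\ref{thm:nogo}. Using antipodal points to limit continuous encodings is a standard method in approximation theory \citep{devore1989}. Our encodings take values in a manifold, so we need the following extension of the Borsuk--Ulam theorem \citep[\S33]{conner1964}. If $f$ is a continuous map from the sphere $S^m$ to a closed smooth $m$-manifold, and $f$ induces the zero map on $m$-th cohomology with $\mathbb Z/2$ coefficients, then $f(x)=f(-x)$ for some $x$.

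Let $\cM$ be the space of $k\times k$ cosine similarity matrices of rank $d$.

\begin{lemma}\label{lem:bu}
Let $k\ge K+1$, and let $F$ be a continuous map from the closed operator-norm unit ball of $\R^{n\times d}$ to $\cM$. Then $F(X)=F(-X)$ for some $X$ with $\norm X=1$.
\end{lemma}
\begin{proof}
The space $\cM$ is the quotient of the spanning $k$-tuples of unit vectors in $\R^d$ by the free action of the orthogonal group. It is therefore a smooth manifold of dimension
\[
m=k(d-1)-\tfrac12d(d-1)=nd-(k-K)\le nd-1 .
\]
The image of $F$ is compact, so it lies in a compact $m$-dimensional submanifold with boundary. Doubling this submanifold lets us regard the target as closed. Restrict $F$ to the unit sphere of an $(m+1)$-dimensional linear subspace. The restriction extends over the ball, so it is null-homotopic, and the theorem above applies.
\end{proof}

For $X\in\R^{n\times d}$, let $\widehat X\in\R^{k\times d}$ be $X$ with $d+1$ zero rows placed on top.

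\subsection{Inequivalent Models in Every Open Set}

The domain of $N$ contains some $W\in\cU$. For small $\varepsilon>0$, apply Lemma~\ref{lem:bu} to $X\mapsto C_N(W+\varepsilon\widehat X)$. We obtain different matrices $W\pm\varepsilon\widehat X$ with the same normalised cosine similarities. An affine map taking one to the other would fix $d+1$ affinely independent points and so be the identity. Hence they are inequivalent, which proves (i).

\subsection{Different Ranking Patterns}

Let the rows of $W^\circ$ be $e_1,\dots,e_d,0$, followed by the first $n$ terms of the sequence
\[
e_1+e_2,\quad 2e_1,\quad 2e_1+e_2,\quad 3e_1,\quad 3e_1+e_2,\quad\dots
\]
These rows are distinct. For each label $j>d+1$, there is a basis $\mathcal Z_j\subset\{e_1,\dots,e_d,\ones\}$ of $\R^d$ such that at every embedding $z\in\mathcal Z_j$, label $j$ ties with an earlier label:
\begin{itemize}
\item The row $te_1+e_2$ ties with $te_1$ at $z=e_1$, with $e_2$ at $z=e_2$, and with $0$ at $z=e_3,\dots,e_d$.
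\item The row $(t+1)e_1$ ties with $te_1+e_2$ at $z=\ones$, and with $0$ at $z=e_2,\dots,e_d$.
\end{itemize}
As in the proof of (i), we obtain $W^\pm=W^\circ\pm\varepsilon\widehat X$ with $X\ne0$ and $C_N(W^+)=C_N(W^-)$. For small $\varepsilon$, each has distinct rows.

Let $j$ index the first non-zero row of $\widehat X$. Choose $z\in\mathcal Z_j$ not orthogonal to this row, and let $i<j$ be a label that ties with $j$ at $z$ in $W^\circ$. Row $i$ is unperturbed, so the two numbers $(w_j^\pm-w_i)\T z$ have opposite signs.

Among the first $d+1$ labels, exactly $d$ tie at $z$. Call this set $P$, fix $b\in P$, and let $a$ be the remaining label. Replace $z$ by $-z$ if needed, so that $(w_a-w_b)\T z>0$. Then exchange $W^+$ and $W^-$ if needed, so that
\[
(w_j^+-w_i)\T z>0>(w_j^--w_i)\T z .
\]
Expanding in a basis, we get
\begin{equation}\label{eq:expand}
w_j^--w_i=-\gamma\,(w_a-w_b)+\sum_{l\in P\setminus\{b\}}\gamma_l\,(w_l-w_b),\qquad\gamma>0 .
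\end{equation}
The vectors $w_l-w_b$ are linearly independent and orthogonal to $z$. So there is a $z'$ near $z$ at which $W^+$ has no ties, ranks $j$ above $i$ and $a$ above $b$, and has $\gamma_l(w_l-w_b)\T z'\le0$ for all $l\in P\setminus\{b\}$. By \eqref{eq:expand}, whenever $W^-$ orders the first $d+1$ labels in the same way, it puts $j$ below $i$. The ranking of $W^+$ at $z'$ is therefore not in $\cR(W^-)$. This proves (ii).

\subsection{Orthogonal Logits}

Let the columns of $U\in\R^{k\times d}$ be an orthonormal basis of the vectors in $\ones^\perp$ supported on the first $d+1$ labels. Let the columns of $V\in\R^{k\times n}$ complete them to an orthonormal basis of $\ones^\perp$. Each column of $V$ is constant on the first $d+1$ labels. So the first $d+1$ rows of the centered matrix $W_X=U+VX$ are a translate of those of $U$, and $W_X\in\cU$ for all $X$.

Lemma~\ref{lem:bu} gives $X$ with $\norm X=1$ and $C_N(W_X)=C_N(W_{-X})$. Choose a unit vector $z$ with $X\T Xz=z$, and put $x=W_Xz\ne0$. Then
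\[
W_{-X}\T\,x=(I-X\T X)z=0,
\]
so $x\in L(W_X)$ is orthogonal to $L(W_{-X})$.

The set $S=\{i:x_i>0\}$ is non-empty and proper, and $W_X$ puts it above all other labels at $z$. Suppose that some $y\in L(W_{-X})$ does the same. Choose $t$ with $y_i>t$ on $S$ and $y_i<t$ off $S$. Then $x\T(y-t\ones)>0$, although $x$ is orthogonal to both $y$ and $\ones$. This contradiction proves (iii). \qed

\end{document}
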